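# Stagewise Projection Pursuit with Backfitting and Boundary Trimming Nearly Matches Global Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of ridge functions can be estimated at the one-dimensional rate when all of its directions are searched for at once. Chen (1991) left open how this compares with choosing one direction at a time. We study forward selection with polynomial smoothers and complete backfitting, on balls that shrink slightly as the algorithm proceeds. The dimension $d$ is fixed, the design density is bounded above and below on an outer ball, and the error is measured on an inner ball. For every square-integrable regression function, $O(KL^d\log 2N)$ noiseless stages come within a constant factor of the best outer-ball fit by $K$ ridge polynomials of degree $N$, up to a remainder exponentially small in $L$. Neither the competing directions nor the sizes of the competing terms are restricted. With sub-Gaussian errors, a version that also selects the degrees attains the optimal rate $n^{-2p/(2p+1)}$, without logarithmic factors, for any fixed number of ridge functions of smoothness $p>\frac12$. An example shows that the comparison fails when the two balls coincide.

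*Key words and phrases.* Backfitting, forward selection, greedy algorithms, projection pursuit, rates of convergence.

## 1. Introduction

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)\in R^d\times R$, where $d,n\ge2$, and let $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$. If $m$ is known only to have $p$ derivatives, the best squared error is of order $n^{-2p/(2p+d)}$ [Stone (1982)]. Projection pursuit [Friedman and Stuetzle (1981)] tries to do better by fitting

$$m(\mathbf x)=\mu+\sum_{k=1}^K\theta_k(\beta_k^T\mathbf x),\qquad \beta_k\in S^{d-1}.\tag{1}$$

Chen (1991) obtained the rate $n^{-2p/(2p+1)}$ in (1), assuming that $p>\frac12$, that $K\le d$, and that each direction makes a fixed positive angle with the span of the others. The constraints were later relaxed; see Györfi, Kohler, Krzyżak and Walk (2002), Chapter 22, and Baraud and Birgé (2014). All of these estimates optimize over the $K$ directions jointly.

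The appeal of projection pursuit, however, is that it looks for one direction at a time. In forward selection with backfitting [Friedman, Grosse and Stuetzle (1983)], the ridge functions are refitted after each addition and the earlier directions stay where they are. Hall (1989) showed that a single projective approximation can be estimated at a one-dimensional rate. As Chen pointed out, this does not tell us whether a stagewise fit is close to a global one. The early directions are in general wrong even without noise, so the question is how many further terms are needed to repair them.

We show that a polylogarithmic number of terms for each true direction is enough, provided the fitting region is trimmed gradually. The comparison holds for an arbitrary regression function and against all $K$-term polynomial fits (Theorems 1 and 2). If terms are entered according to their gain per degree of freedom, the logarithms disappear from the risk. Chen's rate is then attained without either of his constraints on the directions (Theorem 3).

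The general results on greedy algorithms that we know are of two kinds. The first kind gives convergence at a power of the number $t$ of terms, for targets with bounded total weight. Jones (1992) and Barron, Cohen, Dahmen and DeVore (2008) obtain squared error $O(t^{-1})$. Siegel and Xu (2022) and Zhan, Zhang and Xia (2022) improve the exponent for ridge dictionaries, by an amount that vanishes as $d$ grows. For fixed smoothness and large $d$, such bounds lead to squared risks near $n^{-1/2}$. The second kind compares the greedy fit with the best $K$-term fit, but needs incoherence or a restricted isometry property [Zhang (2011) and Cohen, Dahmen and DeVore (2017)]. Ridge functions have neither, because directions can be arbitrarily close.

Our argument uses translation invariance instead. Let $u$ be a $K$-term competitor and $\hat m$ the current fit. We construct a kernel $\phi$ of small support with $\phi*u=u$, so that

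$$u=\phi*\hat m+\phi*(u-\hat m).\tag{2}$$

The first term uses only directions already selected, so backfitting supplies it. The second is a mixture of ridge functions whose total weight is controlled by the *current error*. The usual $O(t^{-1})$ bound therefore becomes a contraction that can be iterated. Each iteration gives up a thin boundary layer. Reproducing filters for translation-invariant spaces come from signal recovery [Juditsky and Nemirovski (2010)], and our kernel is built from the Christoffel-function filter of Ostrovskii (2026). Here the kernel appears only in the proof.

The results do not cover forward selection without backfitting, or spline and kernel smoothers. Our condition on the errors is stronger than Chen's moment condition. Theorem 4 shows that Theorem 1 requires some loss of domain, but we do not know whether the rate in Theorem 3 can be reached with a fixed fitting region.

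Section 2 defines the procedure and Section 3 states the results. Section 4 develops (2). The theorems are proved in Section 5, with two probabilistic lemmas postponed to Section 6.

## 2. Estimation scheme

Let $B_\rho$ be the closed ball of radius $\rho$ about the origin. Fix $0<\kappa\le\frac12$, and set $C=B_1$ and $U=B_{1+2\kappa}$. Write

$$|f|_\rho^2=\int_{B_\rho}|f|^2\,d\mathbf x,\qquad \|f\|_A^2=E\,f(\mathbf X)^21_A(\mathbf X),\qquad \|f\|_{n,A}^2=\frac1n\sum_{i=1}^nf(\mathbf X_i)^21_A(\mathbf X_i).$$

Let $\mathcal P_j$ denote the polynomials on $R^d$ of degree at most $j$, and let $R(\alpha,j)$ denote the polynomials in $\alpha^T\mathbf x$ of degree at most $j$. A global search ranges over

$$\mathcal S_{K,J}=\bigcup_{\beta_1,\dots,\beta_K\in S^{d-1}}\big[R(\beta_1,J)+\dots+R(\beta_K,J)\big].$$

The stagewise procedure has $L$ rounds. It is specified by:

- radii $1+2\kappa\ge\rho_0>\dots>\rho_L=1+\kappa$;
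- a cost $\ell(j)$ for a term of degree $j$;
- maximal degrees $N_1\le\dots\le N_L$ and budgets $T_1,\dots,T_L$;
- a set $\mathscr A\subset S^{d-1}$ that comes within geodesic distance $1/(4N_L)$ of every point of the sphere.

Round $s$ uses the norm $\|\cdot\|_s=\|\cdot\|_{n,B_{\rho_s}}$, its inner product $\langle\cdot,\cdot\rangle_s$, and the response $y=(Y_i)$. The *population version* uses $\|\cdot\|_s=\|\cdot\|_{B_{\rho_s}}$ and $y=m$. In either version let $P_{\alpha j}$ be the projection onto $R(\alpha,j)$, and put

$$\Gamma_s(r)=\sup\big\{\|P_{\alpha j}r\|_s^2/\ell(j):\ \alpha\in\mathscr A,\ 1\le j\le N_s\big\}.$$

Begin with the space $V$ of constants, and set $\hat m_0=0$. Round $s$ runs as follows.

1. Fit $y$ by least squares over $V$ in the norm $\|\cdot\|_s$. Call the residual $r$.
2. Select $\alpha\in\mathscr A$ and $1\le j\le N_s$, replace $V$ by $V+R(\alpha,j)$, and refit. The new residual $r'$ is required to satisfy
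$$\|r\|_s^2-\|r'\|_s^2\ge\tfrac12\,\ell(j)\,\Gamma_s(r).\tag{3}$$
3. Repeat step 2 until the costs $\ell(j)$ incurred in this round total at least $T_s$. Call the last fit $\hat m_s$.

Each execution of step 2 is a *stage*. The estimate is $\hat m=\hat m_L$. We use two choices of the parameters.

**Scheme A (fixed degree).** Take $\ell(j)=1$, $N_s=N$, $T_s=T$ and $\rho_s=1+2\kappa-\kappa s/L$, where $N$ and $T$ are positive integers. One may always choose $j=N$. There are $LT$ stages.

**Scheme B (gain per degree of freedom).** Take $\ell(j)=j$, $N_s=T_s=2^s$ and $\rho_s=1+2\kappa-\kappa/(L-s+1)$. The selected degrees total at most $2^{L+2}$.

REMARK 1. Requirement (3) holds if we choose the term that best fits the current residual, per unit cost. It also holds if we choose the term that gives the largest decrease after refitting, per unit cost. Either maximization may be off by a factor of 2. The set $\mathscr A$ may be the whole sphere or a grid of $O(N_L^{d-1})$ points. A stage scans this grid once, whereas an exhaustive global search would scan its $K$th power.

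REMARK 2. Hall (1989) and Chen (1991) both fit on a set larger than the one on which the error is measured. The shrinking radii apply this precaution once in each round. The total shrinkage can be any fixed positive amount up to that allowed by $\kappa\le\frac12$.

## 3. Main results

CONDITION 1. On $U$, the distribution of $\mathbf X$ has a density between $1/b$ and $b$, where $b\ge1$.

CONDITION 2. The error $e=Y-m(\mathbf X)$ satisfies $E(e^{2k}|\mathbf X=\mathbf x)\le k!\,\sigma^{2k}$ for all $k\ge1$ and $\mathbf x\in U$.

Condition 2 says that the errors are sub-Gaussian. They may be heteroscedastic. The first two theorems make no structural assumption on $m$. The positive constants $c_1,\dots,c_4$ depend only on $d$, $b$ and $\kappa$.

**THEOREM 1.** *Assume Condition 1. Let $K\ge1$, $0<\varepsilon\le1$ and*

$$T\ge c_1\varepsilon^{-2}KL^{d-1}\log 2N.\tag{4}$$

*For every $m$ with $\|m\|_U<\infty$, the population version of Scheme A satisfies*

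$$\|\hat m-m\|_C\le(1+\varepsilon)\inf_{u\in\mathcal S_{K,N}}\|u-m\|_U+(\varepsilon/3)^L\|m\|_U.$$

**THEOREM 2.** *Assume Conditions 1 and 2 and (4). Set $D=LTN$, and suppose that $D^2L^d\log n\le c_2n$. With probability at least $1-2/n$, Scheme A satisfies*

$$\|\hat m-m\|_{n,C}\le(1+\varepsilon)\inf_{u\in\mathcal S_{K,N}}\|u-m\|_{n,U}+(\varepsilon/3)^L\|m\|_{n,U}+c_3\sigma\Big(\frac{D+\log n}{n}\Big)^{1/2}.$$

Take $\varepsilon$ fixed, $L$ of order $\log n$ and $T$ as small as (4) allows. Then $D$ exceeds the $KN$ coefficients of a global fit by a factor $O(\log^{d+1}n)$. Scheme B removes this factor under the next condition.

CONDITION 3. We have $\sup_U|m|\le M$, and for each integer $J\ge1$ some $u\in\mathcal S_{K,J}$ has $\sup_U|m-u|\le MJ^{-p}$.

By Jackson's theorem, Condition 3 holds in model (1) whenever the $\theta_k$ lie in a Hölder ball of order $p$ on $[-2,2]$. The directions and their number are arbitrary. The intercept may be taken to be zero, since the procedure is equivariant under adding constants.

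**THEOREM 3.** *Assume Conditions 1–3. Set $D=2^L$, and suppose that $D^2L^{2d}\log n\le c_4n$. With probability at least $1-2/n$, Scheme B satisfies*

$$\|\hat m-m\|_{n,C}^2+\|\hat m-m\|_C^2\le c_5\Big\{M^2\Big(\frac KD\Big)^{2p}+\sigma^2\,\frac{D+\log n}{n}\Big\},$$

*where $c_5$ depends only on $d$, $b$, $\kappa$ and $p$. In particular, fix $K$, $M$, $\sigma$ and $p>\frac12$, and take $D$ of exact order $n^{1/(2p+1)}$. Then for some constant $c$,*

$$\lim_n\ \sup\ \Pr\Big(\|\hat m-m\|_{n,C}^2+\|\hat m-m\|_C^2\ge cn^{-2p/(2p+1)}\Big)=0,$$

*the supremum being over all distributions that satisfy Conditions 1–3.*

By Stone (1982), this rate cannot be improved even for one known direction. Scheme B does not use $K$, $M$, $b$ or $\sigma$.

**THEOREM 4.** *Let $d=2$ and let $\mathbf X$ be uniform on $C$. Run the population procedure on $C$ without trimming, choosing at each stage $j=N$ and an $\alpha\in S^1$ that maximizes $\|P_{\alpha N}r\|_C$. For all large integers $J$, with $N=J^2$ and $K=\lceil2J^{1/2}\log J\rceil$, there is an $m$ such that*

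$$\|m\|_C\le2,\qquad \inf_{u\in\mathcal S_{K,N}}\|u-m\|_C\le\tfrac14,$$

*and the residual has norm at least 1 throughout the first $\lfloor J/50\rfloor$ stages.*

Thus, when $U=C$, a number of stages of order $K^2/\log^2K$ can be necessary. Theorem 1 with $\varepsilon=1$ and $L=2$ would give an error below 1 after $O(K\log K)$ stages.

REMARK 3. Theorem 1 also gives a comparison with nonpolynomial ridge functions. If $u$ is a sum of $K$ square-integrable ridge functions on $U$, then its projection onto $\mathcal P_N$ in $L^2(U)$ belongs to $\mathcal S_{K,N}$ by Lemma 1 below. The infimum in Theorem 1 is therefore at most $b\|m-u\|_U+b\inf_{f\in\mathcal P_N}\|m-f\|_U$. The degree $N$ enters (4) only through its logarithm.

## 4. A filter that preserves the selected directions

From now on, $c$ denotes a positive constant that depends only on $d$ and may change from line to line. For the Fourier transform we write $\mathcal Ff(\xi)=\int f(\mathbf x)e^{-i\xi^T\mathbf x}d\mathbf x$. The first lemma is classical; see Logan and Shepp (1975) for $d=2$.

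LEMMA 1. *Let $Q_j$ be the orthogonal projection of $L^2(B_\rho)$ onto $\mathcal P_j$. If $g\in L^2(B_\rho)$ is a function of $\omega^T\mathbf x$, then $Q_jg\in R(\omega,j)$.*

PROOF. Take $\omega$ as the first coordinate axis. Under the uniform distribution on $B_\rho$, the conditional mean given $x_1$ of a monomial in $x_2,\dots,x_d$ vanishes if the monomial has odd degree. If it has degree $2k$, the conditional mean is a multiple of $(\rho^2-x_1^2)^k$. Conditional expectation given $x_1$ therefore maps $\mathcal P_j$ into itself. Being self-adjoint, it commutes with $Q_j$. □

Given $0<h\le1$ and $J\ge1$, put

$$I_0=[0,1/h],\qquad I_i=(2^{i-1}/h,\,2^i/h]\quad(i\ge1),\qquad v_i=\min\{1,(J2^{-i})^d\}.$$

LEMMA 2. *Let $S=R(\beta_1,J)+\dots+R(\beta_K,J)$. There is a bounded real function $\phi$, vanishing outside $B_{2h}$, such that:*

(i) *$\phi*u=u$ for all $u\in S$;*

(ii) *$\mathcal F\phi$ is integrable and $0\le\mathcal F\phi\le1$;*

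(iii) *for every $i\ge0$,*
$$\int_{S^{d-1}}\sup_{r\in I_i}\mathcal F\phi(r\omega)^2\,d\omega\le cK2^{-i(d-1)}v_i.$$

PROOF. We begin with a continuous form of the filter in Section 2.1 of Ostrovskii (2026). Let $\{f_a\}$ be an orthonormal basis of $S$ in $L^2(B_1)$, with each $f_a$ set to zero outside $B_1$. Let $\nu$ be the volume of $B_1$, and define

$$\phi_S(\mathbf z)=\nu^{-1}\sum_a\int f_a(\mathbf y)f_a(\mathbf y-\mathbf z)\,d\mathbf y.$$

For $u\in S$, the function $\mathbf w\mapsto u(\mathbf x-\mathbf y+\mathbf w)$ belongs to $S$. Hence

$$\phi_S*u(\mathbf x)=\nu^{-1}\int_{B_1}\sum_af_a(\mathbf y)\int_{B_1}f_a(\mathbf w)\,u(\mathbf x-\mathbf y+\mathbf w)\,d\mathbf w\,d\mathbf y=u(\mathbf x).$$

For a finite-dimensional space $W$ of polynomials, with projection $P_W$ in $L^2(B_1)$, set $\psi_W(\xi)=\nu^{-1}|P_We^{i\xi^T\mathbf x}|_1^2$. Then $\mathcal F\phi_S=\psi_S$. By Bessel's inequality and Plancherel's theorem,

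$$0\le\psi_W\le1,\qquad\int\psi_W=(2\pi)^d\nu^{-1}\dim W.\tag{5}$$

We claim that

$$\int_{|\xi|\le t}\psi_S\le cKt\qquad\text{for }t\ge1.\tag{6}$$

Let $j=\lceil6t\rceil$. By Lemma 1, $Q_jS\subset S$ and $\dim Q_jS\le Kj+1$. In particular, $Q_j$ commutes with $P_S$. For $|\xi|\le t$, Taylor's formula gives

$$\psi_S(\xi)\le\psi_{Q_jS}(\xi)+\nu^{-1}\big|(I-Q_j)e^{i\xi^T\mathbf x}\big|_1^2\le\psi_{Q_jS}(\xi)+\Big(\frac{t^{j+1}}{(j+1)!}\Big)^2.$$

The last term is at most $4^{-6t}$. Integrating and using (5) proves (6).

The space $S$ is also invariant under dilations, so we may average over scales:

$$\phi(\mathbf z)=2\int_{1/2}^1(\lambda h)^{-d}\phi_S\big(\mathbf z/(\lambda h)\big)\,d\lambda,\qquad \mathcal F\phi(\xi)=2\int_{1/2}^1\psi_S(\lambda h\xi)\,d\lambda.$$

This function has the required support and satisfies (i), (ii) and the case $i=0$ of (iii). For $i\ge1$, a change of variable gives

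$$\sup_{r\in I_i}\mathcal F\phi(r\omega)\le c\,2^{-id}\int_0^{2^i}\psi_S(t\omega)\,t^{d-1}dt.\tag{7}$$

By (6), the integral of (7) over $\omega$ is at most $cK2^{-i(d-1)}$. Moreover, $\psi_S\le\psi_{\mathcal P_J}$, and $\psi_{\mathcal P_J}$ is radial with integral at most $cJ^d$. Together with (ii), this bounds the left side of (7) by $cv_i$ for every $\omega$. Multiplying the two bounds gives (iii). □

The next lemma bounds, in dual form, the total weight needed to write $\phi*F$ as a mixture of ridge polynomials. Set

$$w(J,h)=h^{1-d}\log2J\quad\text{in Scheme A},\qquad w(J,h)=h^{-d}J\quad\text{in Scheme B}.$$

LEMMA 3. *Let $\phi$ be as in Lemma 2 and let $1\le\rho\le2$. Suppose that a linear functional $\Lambda$ on $\mathcal P_N$ satisfies*

$$|\Lambda g|^2\le\ell(j)\,|g|_\rho^2\qquad\text{for all }\omega\in S^{d-1},\ 1\le j\le N,\ g\in R(\omega,j).\tag{8}$$

*Then $|\Lambda(\phi*F)|^2\le cKw(J,h)\,|F|_{\rho+2h}^2$ for every $F\in\mathcal P_N$.*

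PROOF. Take the projections $Q_j$ in $L^2(B_\rho)$. Extend $\Lambda$ to complex-valued $L^2(B_\rho)$ as $\Lambda Q_N$. By Lemma 1 and the monotonicity of $\ell$, (8) then holds for all $j\ge1$ and for complex $g$.

First consider a function $g\in L^2(R)$ whose spectrum lies in $[0,j]$, where $j\ge1$ is an integer. Write $g_\omega(\mathbf x)=g(\omega^T\mathbf x)$, and let $\|g\|$ be the norm in $L^2(R)$. Then $|g_\omega|_\rho\le c\|g\|$. Jackson's inequality in $L^2[-2,2]$ gives

$$|g_\omega-Q_{2^kj}g_\omega|_\rho\le c(2^kj)^{-1}\|g'\|\le c2^{-k}\|g\|.$$

Apply (8) to each term of the expansion

$$g_\omega=Q_jg_\omega+\sum_{k\ge0}(Q_{2^{k+1}j}-Q_{2^kj})g_\omega.$$

Since $\ell(2^kj)\le2^k\ell(j)$, we obtain

$$|\Lambda g_\omega|\le c\,\ell(j)^{1/2}\|g\|.\tag{9}$$

Now let $F_0=F1_{B_{\rho+2h}}$. On $B_\rho$, the polynomial $\phi*F\in\mathcal P_N$ agrees with $\phi*F_0$. Fourier inversion in polar coordinates gives, on $B_\rho$,

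$$\phi*F(\mathbf x)=(2\pi)^{-d}\sum_{k\ge0}\int_{S^{d-1}}g_{k\omega}(\omega^T\mathbf x)\,d\omega,\qquad g_{k\omega}(t)=\int_{I_k}\mathcal F\phi(r\omega)\,\mathcal FF_0(r\omega)\,e^{irt}r^{d-1}dr.$$

The convergence is absolute and uniform by Lemma 2(ii), so $\Lambda$ can be applied term by term. By Plancherel's theorem,

$$\|g_{k\omega}\|^2\le2\pi(2^k/h)^{d-1}\sup_{r\in I_k}\mathcal F\phi(r\omega)^2\int_{I_k}|\mathcal FF_0(r\omega)|^2r^{d-1}dr.$$

The Cauchy–Schwarz inequality on the sphere and Lemma 2(iii) yield

$$\Big(\int\|g_{k\omega}\|\,d\omega\Big)^2\le cKh^{1-d}v_k\int_{|\xi|\in I_k}|\mathcal FF_0|^2.$$

Using (9), and then Cauchy–Schwarz in $k$,

$$|\Lambda(\phi*F)|^2\le cKh^{1-d}\,|F|_{\rho+2h}^2\sum_{k\ge0}v_k\,\ell\big(\lceil2^k/h\rceil\big).$$

In Scheme A the sum is at most $c\log2J$. In Scheme B it is at most $cJ/h$, because $d\ge2$. □

The last lemma of this section is the argument of Barron, Cohen, Dahmen and DeVore (2008), adapted to unequal costs and a nonzero starting space.

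LEMMA 4. *Let $v$ belong to the space $V$ at the start of round $s$. Suppose that $\langle r,u-v\rangle_s^2\le a\,\Gamma_s(r)$ for all $r$. Then*

$$\|y-\hat m_s\|_s^2\le\|y-u\|_s^2+8a/T_s.$$

PROOF. Let $r_0,r_1,\dots$ be the residuals of the round, let $\ell_1,\ell_2,\dots$ be the costs, and put $x_i=\|r_i\|_s^2-\|y-u\|_s^2$. The $x_i$ are nonincreasing, so we may assume that all are positive. Since $r_i$ is orthogonal to $v$ and to the current fit,

$$\|r_i\|_s^2=\langle r_i,y-u\rangle_s+\langle r_i,u-v\rangle_s\le\tfrac12\|r_i\|_s^2+\tfrac12\|y-u\|_s^2+\{a\Gamma_s(r_i)\}^{1/2}.$$

Thus $x_i^2\le4a\Gamma_s(r_i)$, and (3) gives $x_i-x_{i+1}\ge\ell_{i+1}x_i^2/(8a)$. It follows that $x_{i+1}^{-1}-x_i^{-1}\ge\ell_{i+1}/(8a)$. Summing over the round finishes the proof. □

## 5. Proofs of the theorems

Let $\mathcal R_D$ be the union of the spaces $R(\alpha_1,j_1)+\dots+R(\alpha_t,j_t)$ over all $t$, all directions and all $j_a\ge1$ with $\sum_aj_a\le D$. The following two lemmas are proved in Section 6.

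LEMMA 5. *Assume Condition 1. There is a $c_6=c_6(d,b)>0$ with the following property. If $0<h\le\kappa$ and $D^2\log n\le c_6nh^d$, then, with probability at least $1-1/n$,*

$$\|F\|_{n,B_\rho}^2\le8b\,|F|_{\rho+h}^2\qquad\text{and}\qquad|F|_\rho^2\le8b\,\|F\|_{n,B_{\rho+h}}^2$$

*for all $F\in\mathcal R_D$ and all $1\le\rho\le1+2\kappa-h$.*

LEMMA 6. *Assume Condition 2, and let $L\le n$. With probability at least $1-1/n$, the errors $\mathbf e=(Y_i-m(\mathbf X_i))$ satisfy*

$$|\langle\mathbf e,F\rangle_s|\le Z\,\|F\|_s\quad\text{for all }F\in\mathcal R_D,\ 1\le s\le L,\qquad\text{where }Z=c\,\sigma\Big(\frac{D+\log n}n\Big)^{1/2}.$$

Put $h_s=(\rho_{s-1}-\rho_s)/4$. The next result is deterministic and applies to both versions of the procedure.

PROPOSITION 1. *Let $u\in\mathcal S_{K,J}$ with $1\le J\le N_s$, and set $F=u-\hat m_{s-1}$. Suppose that*

$$|F|_{\rho_{s-1}-h_s}^2\le8b\,\|F\|_{s-1}^2,\qquad\|g\|_s^2\le8b\,|g|_{\rho_s+h_s}^2\quad\text{for all }\alpha\text{ and }g\in R(\alpha,N_s).\tag{10}$$

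*Then*

$$\|y-\hat m_s\|_s^2\le\|y-u\|_s^2+\eta^2\|u-\hat m_{s-1}\|_{s-1}^2\qquad\text{whenever }\eta^2\ge cb^2Kw(J,h_s)/T_s.\tag{11}$$

PROOF. Put $h=h_s$ and $\rho=\rho_s+h$, so that $\rho+2h=\rho_{s-1}-h$. Take $\phi$ from Lemma 2 for a space $S$ containing $u$. The space $V$ at the start of the round is finite-dimensional and translation invariant, and it contains $\hat m_{s-1}$. Hence $v=\phi*\hat m_{s-1}$ belongs to $V$, and $u-v=\phi*F$.

Fix $r$ and $1\le j\le N_s$, and define

$$q(\omega)=\sup\{\langle r,g\rangle_s^2:\ g\in R(\omega,j),\ |g|_\rho\le1\}.$$

By (10), $q(\alpha)\le8b\,\ell(j)\Gamma_s(r)$ for $\alpha\in\mathscr A$. To pass from $\mathscr A$ to the sphere, let $\pi_0,\pi_1,\dots$ be univariate polynomials of degrees $0,1,\dots$ such that the $\pi_k(\omega^T\mathbf x)$ are orthonormal in $L^2(B_\rho)$. They can be taken independent of $\omega$, so

$$q(\omega)=\sum_{k\le j}\langle r,\pi_k(\omega^T\cdot)\rangle_s^2$$

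is a polynomial of degree at most $2j$ in $\omega$. By Bernstein's inequality on great circles, $q\ge\frac12\max q$ within distance $1/(4j)$ of a maximizer. Therefore $q(\omega)\le16b\,\ell(j)\Gamma_s(r)$ for all $\omega$.

We can now apply Lemma 3, with $N=N_s$, to a multiple of the functional $\langle r,\cdot\rangle_s$. Together with (10), this gives

$$\langle r,u-v\rangle_s^2\le cb^2Kw(J,h)\,\|F\|_{s-1}^2\,\Gamma_s(r).$$

Lemma 4 yields (11). □

We record a consequence of (11). Let $z_s=\|\hat m_s-m\|_s$, and let $\Delta$ be an upper bound for $\|u-m\|_{s-1}$. Suppose that $\langle y-m,\hat m_s-u\rangle_s\le Z\|\hat m_s-u\|_s$. Expanding the squares in (11) gives

$$z_s^2\le\Delta^2+2Z(z_s+\Delta)+\eta^2(z_{s-1}+\Delta)^2.$$

Equivalently, $(z_s-Z)^2\le(\Delta+Z)^2+\eta^2(z_{s-1}+\Delta)^2$. Hence

$$z_s\le(1+\eta)\Delta+2Z+\eta z_{s-1}.\tag{12}$$

PROOF OF THEOREMS 1 AND 2. Here $h_s=\kappa/(4L)$. Fix $u\in\mathcal S_{K,N}$. If $c_1$ is large enough, (4) implies that $K\le T$ and that (11) can be used with $J=N$ and $\eta=\varepsilon/3$.

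In the population version, (10) follows from Condition 1. We take $Z=0$ and $\Delta=\|u-m\|_U$.

In the sample version, every $u-\hat m_s$ belongs to $\mathcal R_{2D}$. For small $c_2$, Lemmas 5 and 6 apply with $2D$ in place of $D$ and $h=\kappa/(4L)$. They give (10) and the required value of $Z$ on an event of probability at least $1-2/n$. This event does not depend on $u$. We take $\Delta=\|u-m\|_{n,U}$.

In both cases, iterating (12) gives

$$z_L\le\frac{1+\eta}{1-\eta}\,\Delta+\frac{2Z}{1-\eta}+\eta^Lz_0\le(1+\varepsilon)\Delta+3Z+(\varepsilon/3)^Lz_0.$$

Now $C\subset B_{\rho_L}$, $B_{\rho_0}\subset U$ and $\hat m_0=0$. Taking the infimum over $u$ proves both theorems. □

PROOF OF THEOREM 3. Write $k=L-s$, so that $4h_s=\kappa/\{(k+1)(k+2)\}$. For small $c_4$, Lemmas 5 and 6 apply with $5D$ in place of $D$ and $h=\kappa/\{4L(L+1)\}$. We work on the event where both conclusions hold. Set

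$$\eta=2^{-p-1},\qquad J_s=c_7\,2^s(k+2)^{-2d}/K.$$

Choose $c_7=c_7(d,b,\kappa,p)\le1$ so small that the requirement on $\eta$ in (11) holds for every $1\le J\le J_s$.

Suppose first that $J_s\ge1$. Take $u_s$ from Condition 3 with $J=\lfloor J_s\rfloor$. Then $KJ\le2^s$, so $J\le N_s$, and both $u_s-\hat m_{s-1}$ and $u_s-\hat m_s$ belong to $\mathcal R_{5D}$. Proposition 1 applies.

If $J_s<1$, take $u_s=0$. The inequality in (11) then holds because $\hat m_s$ is a least-squares fit over a linear space.

In either case, $\sup_U|m-u_s|\le2^pMJ_s^{-p}$. By (12),

$$z_s\le2^{p+1}M\Big(\frac K{c_7D}\Big)^p2^{kp}(k+2)^{2dp}+2Z+\eta z_{s-1}.$$

Since $z_0\le M$ and $\eta^L\le D^{-p}$, iteration gives

$$z_L\le2^{p+1}M\Big(\frac K{c_7D}\Big)^p\sum_{k\ge0}2^{-k}(k+2)^{2dp}+4Z+MD^{-p}.$$

The series converges, so this proves the bound on $\|\hat m-m\|_{n,C}$. For the integrated error, Condition 1 and Lemma 5 give

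$$\|\hat m-u_L\|_C^2\le b\,|\hat m-u_L|_1^2\le8b^2\|\hat m-u_L\|_L^2.$$

The triangle inequality and the bound on $\sup_U|m-u_L|$ complete the first assertion. Finally, if $p>\frac12$ and $D$ is of order $n^{1/(2p+1)}$, then $D^2L^{2d}\log n=o(n)$. The second assertion follows. □

PROOF OF THEOREM 4. The example uses the fact, due to Oskolkov (1999), that harmonic functions are approximated efficiently by ridge functions with nearly equal directions.

Let $U_j$ be the Chebyshev polynomial of the second kind, and put $G_{j\varphi}(\mathbf x)=U_j(x_1\cos\varphi+x_2\sin\varphi)$. Take inner products under the uniform distribution on $C$. Then $G_{j\varphi}$ is orthogonal to $\mathcal P_{j-1}$, and

$$\langle G_{j\varphi},G_{j\vartheta}\rangle=k_{j+1}(\varphi-\vartheta),\qquad k_j(t)=\frac{\sin jt}{j\sin t}$$

[Logan and Shepp (1975)]. Let $H=\{2(J+1)\}^{1/2}\operatorname{Re}(x_1+ix_2)^J$. Integration in polar coordinates shows that $\|H\|_C=1$, that $H$ is orthogonal to $\mathcal P_{J-1}$, and that

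$$\langle H,G_{J\varphi}\rangle=\{2/(J+1)\}^{1/2}\cos J\varphi.$$

With $t=\lfloor J/50\rfloor$ and $\varphi_a=(2a-1)\pi/(2J)$, define

$$m=H+(2/J)^{1/2}\sum_{a=1}^tG_{2aJ-1,\varphi_a}.\tag{13}$$

All degrees are at most $N$, and $\|m-H\|_C\le\frac15$.

*The stagewise fit.* Suppose that the residual consists of $H$ and the terms of (13) with $a$ in a nonempty set $A$. This is true at the start. The squared norm of its projection in direction $\varphi$ is

$$\frac2{J+1}\cos^2J\varphi+\frac2J\sum_{a\in A}k_{2aJ}(\varphi-\varphi_a)^2.\tag{14}$$

Since $|\sin ax|\le a|\sin x|$, we have $|k_{2aJ}(x)|\le|k_J(x)\cos Jx|$. Also $\cos^2J(\varphi-\varphi_a)=\sin^2J\varphi$. The functions $G_{J-1,\varphi_a}$ are orthonormal, so $\sum_ak_J(\varphi-\varphi_a)^2\le1$ by Bessel's inequality. Hence (14) is at most

$$\frac2{J+1}\cos^2J\varphi+\frac2J\sin^2J\varphi.$$

This is less than $2/J$ unless $\cos J\varphi=0$. At a zero of $\cos J\varphi$, (14) equals $2/J$ if $\varphi\equiv\varphi_a\pmod\pi$ for some $a\in A$, and it vanishes otherwise. The procedure therefore selects some $\varphi_a$ with $a\in A$.

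Both $H$ and the other terms of (13) are orthogonal to all ridge polynomials in that direction. Refitting thus removes exactly the $a$th term. By induction, the residual has norm at least $\|H\|_C=1$ for $t$ stages.

*The global fit.* Comparing inner products shows that

$$G_{J\varphi}\mapsto(J+1)^{-1/2}\big(e^{i(J-2l)\varphi}\big)_{l=0}^J,\qquad H\mapsto2^{-1/2}(1,0,\dots,0,1)$$

defines an isometry of the complex spans. Take divided differences at $K$ angles tending to zero. This shows that $(P(l))_{l=0}^J$ is a limit of combinations of $K$ of the image vectors, for every polynomial $P$ of degree less than $K$.

A rescaled Chebyshev polynomial of the first kind has $P(0)=1$ and $|P|\le2\exp\{-(K-1)J^{-1/2}\}=O(J^{-2})$ on $[1,J]$. Using $2^{-1/2}\{P(l)+P(J-l)\}$, and taking real parts of the corresponding functions, we find that $H$ is within $O(J^{-3/2})$ of $\mathcal S_{K,J}$. For large $J$, $m$ is then within $\frac14$ of $\mathcal S_{K,N}$. □

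## 6. Proofs of Lemmas 5 and 6

PROOF OF LEMMA 5. Let $\nu$ be the volume of $B_{h/2}$. We first show that if $F\in\mathcal R_D$ and $A$ has volume at most $\nu/\{8(D+1)\}$, then

$$F(\mathbf x)^2\le\frac{8(D+1)}\nu\int_{(\mathbf x+B_h)\setminus A}F^2\qquad\text{for every }\mathbf x.\tag{15}$$

For empty $A$, this is an inequality of the type proved by Borwein and Erdélyi (2006).

The function $F$ belongs to a translation-invariant space of dimension at most $D+1$. Let $k(\mathbf z)$ be the sum of squares of an orthonormal basis of that space in $L^2(B_{h/2})$. For $\mathbf y\in B_{h/2}$, put

$$F_{\mathbf y}(\mathbf z)=F(\mathbf x-\mathbf y+\mathbf z),\qquad A_{\mathbf y}=\{\mathbf z\in B_{h/2}:\mathbf x-\mathbf y+\mathbf z\in A\}.$$

For $\mathbf y$ uniform on $B_{h/2}$, the mean of $k(\mathbf y)$ is at most $(D+1)/\nu$, and the mean of $\int_{A_{\mathbf y}}k$ is at most $\frac18$. By Markov's inequality, some $\mathbf y$ has both $k(\mathbf y)\le4(D+1)/\nu$ and $\int_{A_{\mathbf y}}k\le\frac12$. Now

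$$F_{\mathbf y}(\mathbf z)^2\le k(\mathbf z)\int_{B_{h/2}}F_{\mathbf y}^2,$$

so $A_{\mathbf y}$ carries at most half of this integral. Taking $\mathbf z=\mathbf y$ proves (15).

Next consider the sets $\{\mathbf x\in B_\rho:F(\mathbf x)^2>\tau\}$, with $F\in\mathcal R_D$ and $\rho,\tau\ge0$. Let $\mathcal N$ be the largest number of subsets that they cut out of $2n$ points. There are at most $2^D$ degree sequences $(j_a)$. For each sequence, membership of a point is decided by the signs of two polynomials of degree at most $2D+2$ in at most $(d+2)D+2$ parameters.

We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995): $k$ polynomials of degree at most $j$ in $q\le k$ variables have at most $(8ejk/q)^q$ sign patterns. For small $c_6$ we have $(d+2)D+2\le4n$, and so $\log\mathcal N\le cD\log n$.

Let $P$ and $P_n$ be the true and empirical distributions of $\mathbf X$, and set $\gamma=4n^{-1}\log(8n\mathcal N)$. The relative deviation inequalities of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] state that, with probability at least $1-1/n$, all of these sets satisfy $P-P_n\le(\gamma P)^{1/2}$ and $P_n-P\le(\gamma P_n)^{1/2}$. Consequently,

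$$P\le2P_n+\gamma,\qquad P_n\le2P+\gamma.\tag{16}$$

Choose $c_6$ so small that $2b\gamma\le\nu/\{8(D+1)\}$.

For the first inequality of the lemma, integrate the second part of (16) over $0\le\tau\le\sup_{B_\rho}F^2$, and use (15) with $A$ empty. This gives

$$\|F\|_{n,B_\rho}^2\le2b|F|_\rho^2+\gamma\sup_{B_\rho}F^2\le(2b+1)|F|_{\rho+h}^2.$$

For the second inequality, put $A_\tau=\{\mathbf x\in B_{\rho+h}:F(\mathbf x)^2>\tau\}$. Let $\tau_0=\inf\{\tau\ge0:P(A_\tau)\le2\gamma\}$ and $A=A_{\tau_0}$. Then $A$ has volume at most $2b\gamma$. For $\tau<\tau_0$, (16) gives $P(A_\tau)\le4P_n(A_\tau)$. Hence

$$\int_{B_{\rho+h}\setminus A}F^2\,d\mathbf x\le b\int_0^{\tau_0}P(A_\tau)\,d\tau\le4b\,\|F\|_{n,B_{\rho+h}}^2.$$

By (15), the integral of $F^2$ over $A\cap B_\rho$ is no larger than the left side of this display. Adding the two parts completes the proof. □

PROOF OF LEMMA 6. We bound a supremum by a high moment in a space of tensor powers, a device used by Barvinok (2002). Condition on the design, fix $s$, and let $\tau=\lceil D+2\log n\rceil$. Set $e_i=0$ if $\mathbf X_i\notin U$. Associate with $F\in\mathcal R_D$ the vector

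$$\mathbf f=n^{-1/2}\big(F(\mathbf X_i)1_{B_{\rho_s}}(\mathbf X_i)\big)_{i\le n},$$

and let $W$ be the span of all the tensors $\mathbf f^{\otimes\tau}$.

We first bound $\dim W$. For a fixed degree sequence, write $F=\sum_a\sum_{l\le j_a}\lambda_{al}(\alpha_a^T\mathbf x)^l$. Then $\mathbf f^{\otimes\tau}$ is a sum of fixed tensors multiplied by monomials in the $\lambda_{al}$ and the coordinates of the $\alpha_a$.

There are at most $2D$ coefficients $\lambda_{al}$, and hence at most $2^{\tau+2D}$ monomials of degree $\tau$ in them. If such a monomial has degree $\tau_a$ in the coefficients of the $a$th term, the accompanying monomial in $\alpha_a$ has degree at most $j_a\tau_a$. The number of choices for it is at most $(1+j_a\tau_a)^d\le2^{d(j_a+\tau_a)}$. Allowing for all degree sequences,

$$\dim W\le2^D\,2^{\tau+2D}\,2^{d(D+\tau)}\le2^{(2d+4)\tau}.$$

Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on the complex unit circle, independently of the data, and put $\tilde{\mathbf e}=(\zeta_ie_i)$. Note that $E(\zeta_i|\operatorname{sign}\operatorname{Re}\zeta_i)=(2/\pi)\operatorname{sign}\operatorname{Re}\zeta_i$. Symmetrization and Jensen's inequality therefore give the first step in

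$$E\sup_{|\mathbf f|\le1}|\mathbf e^T\mathbf f|^{2\tau}\le\pi^{2\tau}E\sup_{|\mathbf f|\le1}|\tilde{\mathbf e}^T\mathbf f|^{2\tau}\le\pi^{2\tau}\sum_{\mathbf w}E\,|\langle\tilde{\mathbf e}^{\otimes\tau},\mathbf w\rangle|^2.$$

In the second step, $\mathbf w$ runs through an orthonormal basis of $W$, and we have used the Cauchy–Schwarz inequality.

Each $\mathbf w$ is symmetric. Index its entries by $\mathbf k=(k_1,\dots,k_n)$ with $\sum k_i=\tau$, so that $\sum_{\mathbf k}\binom\tau{\mathbf k}w_{\mathbf k}^2=1$. Distinct monomials in the $\zeta_i$ are orthogonal, so Condition 2 gives

$$E\,|\langle\tilde{\mathbf e}^{\otimes\tau},\mathbf w\rangle|^2=\sum_{\mathbf k}\binom\tau{\mathbf k}^2w_{\mathbf k}^2\prod_iEe_i^{2k_i}\le\tau!\,\sigma^{2\tau}.$$

Thus $E\sup|\mathbf e^T\mathbf f|^{2\tau}\le(c\sigma^2\tau)^\tau$. By Markov's inequality, with a larger $c$, we have $\sup|\mathbf e^T\mathbf f|^2\le c\sigma^2\tau$ except with probability $\exp(-\tau)\le n^{-2}$. Since $\langle\mathbf e,F\rangle_s=n^{-1/2}\mathbf e^T\mathbf f$ and $\|F\|_s=|\mathbf f|$, a union bound over $s$ proves the lemma. □
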